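# Linearly Constrained Lagrangian Methods for Degenerate Convex Programs: Superlinear Convergence and Subproblem Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convex programs with $m$ constraints over a compact convex set are studied. A Lagrange multiplier is assumed to exist, but no smoothness, growth condition, error bound, or uniqueness is required. For fixed $m$, a method of the linearly constrained Lagrangian type is shown to reach accuracy $\varepsilon$ after $O(\sqrt{\ln(1/\varepsilon)}\,\ln\ln(1/\varepsilon))$ exactly solved subproblems. Thus, it converges globally and R-superlinearly. If some multiplier has all its components in $[1/R,R]$, then $O(m\ln(2R)+\sqrt{m\ln(1/\varepsilon)})$ subproblems suffice. If the components are only bounded by $R$, a barrier variant needs $O(\sqrt m\ln(12mR/\varepsilon))$ subproblems. Lower bounds are proved for deterministic methods that build their linear constraints from computed subgradients. They match the first estimate up to the factor $\ln\ln(1/\varepsilon)$, and the other two up to constants in specified ranges of accuracy. Only subproblems are counted, not the work of choosing the multipliers.

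**Keywords:** convex programming, linearly constrained Lagrangian method, degenerate constraints, superlinear convergence, cutting planes, lower complexity bounds.

## 1. INTRODUCTION. LINEARLY CONSTRAINED LAGRANGIAN SUBPROBLEMS

We study the convex program

$$f(x)\to\min,\qquad g(x)\le 0,\qquad x\in X. \tag{1.1}$$

Here $X\subset\mathbb R^n$ is a compact convex set, typically a polytope. The functions $f,g_1,\dots,g_m$ are finite and convex on an open convex set containing $X$. Dividing them by a common factor, we assume that $|f|\le1$ and $|g_i|\le 1$ on $X$. The problem is assumed to be feasible, and $v$ denotes its optimal value. A point $x\in X$ is an *$\varepsilon$-solution* if

$$\operatorname{err}(x):=\max\{f(x)-v,\ g_1(x),\dots,g_m(x)\}\le\varepsilon .$$

Throughout, $\varepsilon\in(0,1]$. Let $L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$. A vector $\bar\mu\ge0$ is a *Lagrange multiplier* if

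$$L(x,\bar\mu)\ge v\qquad\forall x\in X. \tag{1.2}$$

The linearly constrained Lagrangian method goes back to Robinson [1] and is the basis of MINOS [2]. Its step minimizes the Lagrangian subject to linearized constraints. We keep the earlier linearizations, so that the $k$th subproblem is

$$L(x,\omega^k)\to\min,\qquad x\in X_k:=\{x\in X\mid \ell^j(x)\le0\ \ \forall j<k\}, \tag{1.3}$$

where $\omega^k\ge 0$ is a multiplier estimate. If $x^k$ solves (1.3), we put

$$\ell^k_i(x)=g_i(x^k)+\langle a_i^k,x-x^k\rangle,\qquad a_i^k\in\partial g_i(x^k).$$

The subgradients $a_i^k$ are taken from the optimality condition for (1.3). They exist by the subdifferential sum rule, and for differentiable $g$ they are the gradients. With this choice,

$$x^k\ \text{ minimizes }\ f+\langle\omega^k,\ell^k\rangle\ \text{ over } X_k. \tag{1.4}$$

The objective in (1.3) is a linear combination of the data. Unlike a penalty function, it stays quadratic or separable when the data are, and it has no parameter that must tend to infinity. As is customary for multiplier methods, convergence is measured by the number of exactly solved subproblems.

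The known superlinear results for the classical method are local. Robinson [1] assumed linear independence, strict complementarity, and second-order sufficiency. Izmailov and Solodov [3] required only a unique multiplier and second-order sufficiency. Izmailov and Kurennoy [4] showed that second derivatives are unnecessary: Lipschitzian first derivatives, linear independence, and a strong second-order condition give quadratic convergence (see [5] for weaker assumptions). The globally convergent variant in [6] also relies on nondegeneracy for its fast local rate. The augmented Lagrangian method tolerates nonunique multipliers [7, 8]. However, the superlinear estimates in those papers need a second-order or growth condition and an unbounded penalty parameter.

The comparison of the two methods at the end of [4] suggests a question: how much is gained from the linearized constraints themselves, if no regularity is assumed? Without them, a subproblem gives the value and a supergradient of the dual function. Black-box maximization of a concave function over a cube takes on the order of $m\ln(1/\varepsilon)$ such evaluations [9], which is a linear rate.

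In Section 2, we construct a scheme that treats a box of positive multipliers with about the square root of this number of subproblems. In Section 3, we deduce global R-superlinear convergence for every problem (1.1) that has a Lagrange multiplier. We also obtain a local result for nonconvex problems with Lipschitzian derivatives, with no constraint qualification. Section 4 gives a barrier variant with the interior-point iteration bound, for which no self-concordance is needed. Section 5 contains the lower bounds. These results concern new rules for choosing the multipliers and linearizations; nothing is claimed about the unmodified iteration of [1, 2].

Several tools are classical: primal cutting planes [10], the center-of-gravity method [11], and recovery of a primal point by convex combination [12]. Primal and dual cuts are also combined in cross decomposition [13]. For smooth problems, the gradient complexity of methods with linearized constraints is studied in [14]. The further sources are credited where they are used.

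## 2. A CUTTING SCHEME FOR A BOX OF MULTIPLIERS

Fix a vector $\nu>0$ in $\mathbb R^m$ and a number $K\ge2$. Put

$$M=\{\mu\mid \nu\le\mu\le K\nu\},\qquad \|y\|_\nu=\sum_{i=1}^m\nu_i|y_i|,$$

$$\Lambda_0=\ln\frac{3+\|\nu\|_1}{\varepsilon},\qquad s=\sqrt{\Lambda_0/m},\qquad t=\frac{e^{-s}}{12K}.$$

The scheme maintains a polytope $\Omega$, initially $\{\omega\mid\nu/2\le\omega\le K\nu\}$. It first solves (1.3) with $\omega^1=\nu$ and then proceeds in rounds.

At the start of a round, let $V$ be the largest optimal value of the subproblems solved so far. Let $\omega$ be the center of gravity of $\Omega$. Solve (1.3) twice in succession with this $\omega$; the second subproblem contains the linearizations produced by the first. Denote the solutions by $x',x''$ and the optimal values by $V',V''$. Put $I'=V'-V$ and $I''=V''-V'$. To *cut at $x$* means to replace $\Omega$ by

$$\{\tilde\omega\in\Omega\mid\langle g(x),\tilde\omega-\omega\rangle\ge0\}.$$

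The round ends with the first applicable action:

- (a) if $\|g(x')\|_\nu\ge6I'$ or $I''\ge2tI'$, cut at $x'$;
- (b) if $\|g(x'')\|_\nu\ge6I''$, cut at $x''$;
- (c) otherwise, leave $\Omega$ unchanged.

After the last round, find weights $\theta_j\ge0$ with unit sum that minimize

$$\max_{\mu\in M}\sum_j\theta_jL(x^j,\mu), \tag{2.1}$$

and return $\hat x=\sum_j\theta_jx^j$. Finding the weights is a linear program.

**Theorem 1.** *Let problem (1.1) satisfy the standing assumptions of Section 1; a Lagrange multiplier need not exist. After $\lfloor4\sqrt{m\Lambda_0}+3m\ln(72K^2)\rfloor+1$ rounds, and hence after at most*

$$8\sqrt{m\Lambda_0}+12m\ln(9K)+3$$

*subproblems, the scheme returns a point $\hat x\in X$ such that*

$$L(\hat x,\mu)\le v+\varepsilon\qquad\forall\mu\in M. \tag{2.2}$$

**Proof.** Suppose that (2.2) fails. By convexity, the minimum of (2.1) exceeds $v+\varepsilon$. The minimax theorem then gives a vector $\mu\in M$ such that

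$$L(x^j,\mu)>v+\varepsilon\quad\text{for all the computed points }x^j. \tag{2.3}$$

We use this vector to bound the number of rounds of each type.

Let $V_j=L(x^j,\omega^j)$. Every solution of (1.1) is feasible in (1.3), so $V_j\le v$. Together with (2.3), this shows that $g(x^j)\ne0$.

Let $j<k$ and $x=x^k$. Write $g^+=\max\{0,g(x)\}$ and $g^-=\max\{0,-g(x)\}$. Since $\ell^j(x)\le0$ and $\ell^j(x)\le g(x)$, we have $\ell^j(x)\le-g^-$. Also, $x\in X_j$ and $\omega^j\ge\nu/2$. Hence (1.4) yields

$$f(x)\ge V_j-\langle\omega^j,\ell^j(x)\rangle\ge V_j+\tfrac12\|g^-\|_\nu .$$

For every $\beta$ with $\nu/6\le\beta\le\nu/3$, it follows that

$$L(x,\beta)\ge V_j+\tfrac12\|g^-\|_\nu+\tfrac16\|g^+\|_\nu-\tfrac13\|g^-\|_\nu=V_j+\tfrac16\|g(x)\|_\nu . \tag{2.4}$$

Define the box

$$T=\{(1-t)\mu+t\beta\mid \nu/6\le\beta\le\nu/3\}.$$

It lies in the initial polytope $\Omega$ because $t\le1/2$. The function $L(x^k,\cdot)$ is affine, so (2.3) and (2.4) imply that, for all $\tilde\omega\in T$ and $j<k$,

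$$\langle g(x^k),\tilde\omega-\omega^k\rangle=L(x^k,\tilde\omega)-V_k\ge(1-t)(v-V_k)+t\Big(\tfrac16\|g(x^k)\|_\nu-(V_k-V_j)\Big). \tag{2.5}$$

*No cut removes a point of $T$.* In case (a), apply (2.5) with $x^k=x'$ and $V_j=V$. If $\|g(x')\|_\nu\ge6I'$, both terms on the right are nonnegative. Otherwise $I'>0$ and $v-V'\ge I''\ge2tI'$, so the right-hand side is at least $2t(1-t)I'-tI'\ge0$. In case (b), apply (2.5) with $x^k=x''$ and $V_j=V'$. Both terms are again nonnegative.

By Grünbaum's theorem [15], a half-space whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/e<e^{-1/3}$ of its volume. The ratio of the initial volume of $\Omega$ to that of $T$ is at most $(6K/t)^m$. Therefore, the number of rounds of types (a) and (b) is at most

$$3m\ln(6K/t)=3ms+3m\ln(72K^2). \tag{2.6}$$

*Every other round reduces the gap.* Put $\Delta=v+\varepsilon-V$. This quantity never increases and is always at least $\varepsilon$. After the first subproblem, it is at most $3+\|\nu\|_1$. In a round of type (c), we use (2.3), the bounds $|\mu_i-\omega_i|\le K\nu_i$, and the inequality $I'\le\Delta$ to obtain

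$$v+\varepsilon-V''<\langle\mu-\omega,g(x'')\rangle\le K\|g(x'')\|_\nu<6KI''<12KtI'\le e^{-s}\Delta .$$

Thus, there are at most $\Lambda_0/s$ such rounds.

Adding this to (2.6), we find that there are at most $4\sqrt{m\Lambda_0}+3m\ln(72K^2)$ rounds in all. This contradicts the number of rounds performed. ∎

The linearized constraints enter through (2.4). Because of it, the dual cuts preserve a whole box whose relative size $t$ is much larger than $\varepsilon$ when $\varepsilon$ is small. Locating this box takes about $m\ln(1/t)$ rounds. Every remaining round multiplies the gap by $O(t)$, so there are about $\ln(1/\varepsilon)/\ln(1/t)$ of them. The square root comes from balancing these two counts.

## 3. GLOBAL SUPERLINEAR CONVERGENCE

Let $e_i$ denote the coordinate vectors and $\mathbf 1$ the vector of ones. Suppose first that (1.1) has a multiplier $\bar\mu\in[1/R,R]^m$, where $R\ge1$. Apply Theorem 1 with $\nu=\mathbf 1/(2R)$, $K=4R^2$, and accuracy $\varepsilon/2$. The box $M$ contains $\bar\mu/2$ and all the vectors $\bar\mu+e_i$. By (1.2) and (2.2),

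$$f(\hat x)=2L(\hat x,\bar\mu/2)-L(\hat x,\bar\mu)\le v+\varepsilon,\qquad g_i(\hat x)=L(\hat x,\bar\mu+e_i)-L(\hat x,\bar\mu)\le\varepsilon .$$

This proves the following assertion.

**Corollary 1.** *If (1.1) has a Lagrange multiplier in $[1/R,R]^m$ for a given $R\ge1$, then an $\varepsilon$-solution is found after*

$$O\big(m\ln(2R)+\sqrt{m\ln(1/\varepsilon)}\big)$$

*subproblems (1.3). Equivalently, $k\ge C_1m\ln(2R)$ subproblems suffice for the error $\exp(-c_1k^2/m)$. All the constants are absolute.*

In general, the components of a multiplier may vanish or have widely different magnitudes. We handle this by a search on a logarithmic grid. It uses Rado's centerpoint theorem [16]: for every nonempty finite set $S\subset\mathbb R^m$, there is a point $z\in\operatorname{conv}S$ such that each closed half-space containing $z$ contains at least $|S|/(m+1)$ points of $S$. For the use of centerpoints in cutting-plane methods, see [17].

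Suppose now that $\bar\mu\in[0,R]^m$, where $R\ge1$. Put

$$\Lambda=\ln\frac{12mR}{\varepsilon},\qquad \delta=\frac{\varepsilon}{2m},\qquad A=\Big\lceil\log_2\frac{R+2}{\delta}\Big\rceil . \tag{3.1}$$

Note that $A\le2\Lambda$. Start with the grid $S=\{\delta,2\delta,4\delta,\dots,2^{A-1}\delta\}^m$. The boxes $\{\mu\mid y\le\mu\le2y\}$, $y\in S$, cover the cube $[\delta,R+2]^m$.

While $S$ is nonempty, take a centerpoint $z$ of $S$. Run the scheme of Section 2 afresh with $\nu=z$, $K=2$, and accuracy $\varepsilon/2$. For its output $\hat x$ and for $y>0$, consider

$$\pi(y):=\max_{y\le\mu\le2y}L(\hat x,\mu)=f(\hat x)+\big\langle y,\ g(\hat x)+\max\{0,g(\hat x)\}\big\rangle .$$

This function is affine in $y$, and Theorem 1 gives $\pi(z)\le v+\varepsilon/2$. Delete from $S$ all the points with $\pi(y)\le\pi(z)$.

Each pass deletes at least the fraction $1/(m+1)$ of the remaining points. Hence $S$ is empty after at most $m(m+1)\ln A+1$ passes. Since $\|z\|_1\le3mR$, each pass uses $O(m+\sqrt{m\Lambda})$ subproblems.

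When $S$ is empty, every $\mu\in[\delta,R+2]^m$ satisfies $L(\hat x,\mu)\le v+\varepsilon/2$ for one of the outputs $\hat x$. Solve the linear program (2.1) for these outputs and this cube. By the minimax theorem and convexity, the resulting point $x^*$ satisfies $L(x^*,\mu)\le v+\varepsilon/2$ on the entire cube. Therefore,

$$L(x^*,\mu)\le L(x^*,\mu+\delta\mathbf 1)+m\delta\le v+\varepsilon\qquad\forall\mu\in[0,R+1]^m .$$

Taking $\mu=0$ and $\mu=\bar\mu+e_i$, we see that $x^*$ is an $\varepsilon$-solution.

If $R$ is unknown, run this procedure for $r=1,2,\dots$ with $R=1/\varepsilon=\exp(2^r)$. The count of subproblems does not depend on whether the guess for $R$ is correct, and the guess is correct for all large $r$. For fixed $m$, the first $r$ runs use $O(r2^{r/2})$ subproblems. Hence the last run completed within $k$ subproblems has $2^r\ge c_2k^2/\ln^2k$ for large $k$, where $c_2>0$ depends only on $m$. We have proved the main result.

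**Theorem 2.** *Suppose that the convex program (1.1) has a Lagrange multiplier in $[0,R]^m$ for a given $R\ge1$, and let $\Lambda$ be defined by (3.1). Then an $\varepsilon$-solution is found after*

$$O\big(m^2(m+\sqrt{m\Lambda})\ln\Lambda\big)$$

*subproblems (1.3), with an absolute constant.*

*If a multiplier is only known to exist, the restarted procedure converges R-superlinearly. Its latest output $\hat x^k$ after $k$ subproblems satisfies*

$$\operatorname{err}(\hat x^k)\le\exp(-c_2k^2/\ln^2k)$$

*for all sufficiently large $k$, where $c_2>0$ depends only on $m$.*

Corollary 1 also applies locally to nonconvex problems of the smoothness studied in [4]. For the rest of this section, consider

$$f(x)\to\min,\qquad h(x)=0,\qquad x\in X, \tag{3.2}$$

where $X$ is closed and convex and $h:\mathbb R^n\to\mathbb R^l$. Put $L_c(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle+\frac c2\|h(x)\|_2^2$.

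**Corollary 2.** *Let $f$ and $h$ have Lipschitzian derivatives near a feasible point $\bar x$ of (3.2). Let $\bar\lambda$ satisfy $\langle\nabla_xL_0(\bar x,\bar\lambda),x-\bar x\rangle\ge0$ for all $x\in X$. Assume that every matrix in the Clarke Jacobian of $\nabla_xL_0(\cdot,\bar\lambda)$ at $\bar x$ is positive definite on $\ker h'(\bar x)$.*

*Then, for every sufficiently large fixed $c$ and every $(x^0,\lambda^0)$ close enough to $(\bar x,\bar\lambda)$, a point within distance $\varepsilon$ of $\bar x$ is found after $O(1+\sqrt{\ln(1/\varepsilon)})$ subproblems. Each of them has one additional scalar variable and minimizes a positive multiple of some $L_c(\cdot,\lambda)$ plus a linear function, subject to $x\in X$ and linear constraints.*

**Proof.** The Clarke Jacobian is compact. By the Finsler–Debreu lemma, the matrices $H+c\,h'(\bar x)^{\mathrm T}h'(\bar x)$, with $H$ in this Jacobian, are uniformly positive definite for large $c$. Fix such a $c$. Where $f'$ and $h'$ are differentiable, the distance from the Hessian of $L_c(\cdot,\lambda)$ at $x$ to this set of matrices tends to zero as $(x,\lambda)\to(\bar x,\bar\lambda)$. Hence $L_c(\cdot,\lambda)$ is strongly convex on a fixed open ball around $\bar x$ for all $\lambda$ near $\bar\lambda$.

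Take a cube $B$ centered at $x^0$ and a simplex with vertices $\lambda_0,\dots,\lambda_l$ centered at $\lambda^0$, both of fixed small size. If the starting point is close enough, then $B$ contains $\bar x$ and lies in that ball. Moreover, the barycentric coordinates $\bar\mu_i$ of $\bar\lambda$ are at least $1/(2l+2)$. For $b\ge\max_B|f|$, consider the convex program

$$\xi\to\min,\qquad L_c(x,\lambda_i)-\xi\le0\quad(i=0,\dots,l),\qquad x\in X\cap B,\quad|\xi|\le b .$$

The point $(\bar x,f(\bar x))$ is feasible. The Lagrangian of this program at $\bar\mu$ equals $L_c(x,\bar\lambda)$, which is at least $f(\bar x)+\sigma\|x-\bar x\|_2^2$ on $X\cap B$ for some $\sigma>0$. Thus, the optimal value is $f(\bar x)$ and $\bar\mu$ is a multiplier. Every $\eta$-solution satisfies $\sigma\|x-\bar x\|_2^2\le2\eta$. It remains to rescale the data and apply Corollary 1. ∎

No constraint qualification is used here, and $X$ need not be polyhedral. On the other hand, positive definiteness is required on all of $\ker h'(\bar x)$, which is more than [4] requires when some bounds are strongly active.

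## 4. A PATH-FOLLOWING METHOD FOR MANY CONSTRAINTS

For large $m$ and moderate accuracy, a better estimate is obtained by applying a logarithmic barrier to the linearized constraints. The outer scheme is short-step path following [18, 19], with the Newton step replaced by a Lagrangian subproblem. Successive linearizations are aggregated, as in bundle methods [20].

Let (1.1) have a multiplier in $[0,R]^m$, where $R\ge1$, and put $Q=R+1$. For $u=(x,y)\in U:=X\times\mathbb R^m$, define

$$F(u)=f(x)+Q\sum_{i=1}^my_i,\qquad G(u)=(g(x)-y,\,-y)\in\mathbb R^{2m}.$$

If $G(u)\le0$, then $F(u)\ge f(x)$, and (1.2) gives $F(u)\ge v+\sum_iy_i$. Hence

$$G(u)\le0,\quad F(u)\le v+\varepsilon\quad\Longrightarrow\quad\operatorname{err}(x)\le\varepsilon. \tag{4.1}$$

We use affine minorants of $G$ of the form $\ell(u)=(\tilde\ell(x)-y,-y)$, where $\tilde\ell\le g$ on $X$. Let $\mu\in\mathbb R^{2m}$, $\mu>0$, and $\tau>0$. Call $(u,\mu,\ell,\tau)$ *centered* if $u$ minimizes $F+\langle\mu,\ell\rangle$ over $U$ and

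$$\langle\mu,G(u)-\ell(u)\rangle\le0.004\,\tau,\qquad\|\zeta-\mathbf 1\|_2\le0.01,\qquad\text{where }\ \zeta_i=-\mu_i\ell_i(u)/\tau. \tag{4.2}$$

At a centered quadruple, $\mu_iG_i(u)\le(0.004-0.99)\tau<0$ for all $i$. Comparing $u$ with $(\bar x,0)$, where $\bar x$ solves (1.1), we also get

$$F(u)\le v+\tau\sum_i\zeta_i\le v+3m\tau .$$

By (4.1), it suffices to reach $\tau\le\varepsilon/(3m)$.

To start, solve (1.3) with $k=1$ and $\omega^1=(Q/2)\mathbf 1$. Set

$$\tau=50Q\sqrt m,\qquad x=x^1,\qquad y=(2\tau/Q)\mathbf 1,\qquad \mu=(Q/2)\mathbf 1,\qquad\tilde\ell=\ell^1 .$$

The variable $y$ cancels in $F+\langle\mu,\ell\rangle$, so the minimality condition follows from (1.4). Further, $G(u)=\ell(u)$ and $\|\zeta-\mathbf 1\|_2=Q\|g(x)\|_2/(2\tau)\le0.01$. Thus, this quadruple is centered.

Given a centered quadruple, put

$$\kappa=1+\frac1{20\sqrt{2m}},\qquad\tau^+=\frac\tau\kappa,\qquad\omega=\frac56\mu,\qquad D=G-\ell\ge0 .$$

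Let $u^+$ solve the subproblem

$$F(w)+\langle\omega,D(w)\rangle-\tau^+\sum_{i=1}^{2m}\ln(-\ell_i(w))\to\min,\qquad w\in U,\quad\ell(w)<0. \tag{4.3}$$

Let $\hat\ell$ be the linearization of $G$ at $u^+$ given by the optimality condition for (4.3). Define

$$\mu_i^+=-\frac{\tau^+}{\ell_i(u^+)},\qquad\rho_i=\frac{\omega_i}{\mu_i^+},\qquad\ell_i^+=\rho_i\hat\ell_i+(1-\rho_i)\ell_i. \tag{4.4}$$

We show that $(u^+,\mu^+,\ell^+,\tau^+)$ is centered.

Put $\psi(z)=z-1-\ln z\ge0$. Up to an additive constant, the objective of (4.3) equals

$$\big[F(w)+\langle\mu,\ell(w)\rangle\big]+\langle\omega,D(w)\rangle+\tau^+\sum_i\psi\big(-\mu_i\ell_i(w)/\tau^+\big).$$

The bracket is bounded below on $U$, and $\psi$ has compact sublevel sets in $(0,\infty)$. Hence (4.3) has a solution.

Compare $u^+$ with $u$, which minimizes the bracket, and use $\psi(z)\le(z-1)^2$ for $z\ge1/2$. With $d_i=\omega_iD_i(u^+)/\tau^+\ge0$, we obtain

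$$\sum_id_i+\sum_i\psi(\mu_i/\mu_i^+)\le\tfrac56\cdot1.05\cdot0.004+\|\kappa\zeta-\mathbf 1\|_2^2\le0.0035+0.0605^2<0.01 .$$

Both $\psi(0.86)$ and $\psi(1.2)$ exceed $0.01$. Therefore $0.86<\mu_i/\mu_i^+<1.2$, and so $5/7<\rho_i<1$. In particular, $\ell^+$ is a minorant of the required form.

The optimality condition for (4.3) says that $u^+$ minimizes

$$F+\langle\omega,\hat\ell\rangle+\langle\mu^+-\omega,\ell\rangle=F+\langle\mu^+,\ell^+\rangle$$

over $U$. Finally, (4.4) gives

$$\langle\mu^+,G(u^+)-\ell^+(u^+)\rangle=\tau^+\sum_i(1/\rho_i-1)d_i\le0.004\,\tau^+,\qquad-\mu_i^+\ell_i^+(u^+)/\tau^+=1-d_i .$$

Thus, (4.2) is reproduced. Since every step divides $\tau$ by $\kappa$, we obtain the following result.

**Theorem 3.** *Suppose that the convex program (1.1) has a Lagrange multiplier in $[0,R]^m$ for a given $R\ge1$. Then method (4.3), (4.4) finds an $\varepsilon$-solution after*

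$$O\big(\sqrt m\,\ln(12mR/\varepsilon)\big)$$

*subproblems, with an absolute constant.*

## 5. LOWER BOUNDS

Consider deterministic methods whose $j$th subproblem is

$$L(x,\omega^j)+\varphi_j(x)\to\min,\qquad x\in X. \tag{5.1}$$

The vector $\omega^j\ge0$ and the closed convex function $\varphi_j$ may depend in any way on the earlier replies. The function $\varphi_j$ may take the value $+\infty$, but it is finite somewhere on $X$. It must depend on $x$ only through the inner products of $x$ with subgradients received earlier.

A reply consists of a solution $x^j$ of (5.1), the values of $f$ and $g$ at $x^j$, and any desired subgradients at this point. If the solution is not unique, the worst case is taken. The output must lie in $X$ and in the linear span of the points and subgradients received.

This class contains the methods of Theorems 1 and 2. It also contains the method of Theorem 3, once $y$ is minimized out of (4.3). Nonlinear penalties on $g$ itself are excluded. As in the usual lower bounds for first-order methods [9, 21], our examples disclose one coordinate per step.

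**Theorem 4.** *Fix a method of the above class and a number $k\ge1$ of subproblems. Put $n=k+1$ and $X=[0,1]^n$.*

*(i) For every $m\ge1$, there is a problem (1.1) with a multiplier in $[1/R,R]^m$, where $R=(n+1)(m+1)$, on which the output $x$ satisfies*

$$\operatorname{err}(x)\ge\frac1{3R^2}\exp(-3n^2/m).$$

*(ii) If $m\ge36$ and $n\le m/2$, there is a problem (1.1) with the multiplier $0$ on which the output $x$ satisfies*

$$\operatorname{err}(x)\ge\frac1{2\sqrt m}\exp(-16n/\sqrt m).$$

**Proof.** Write $x=(x_1,\dots,x_n)$ and $x_0=1$. For $\gamma\in(0,1)$, define the convex $C^1$ function

$$\chi(z)=\frac{z^2}{2\gamma}\quad(z\le\gamma),\qquad\chi(z)=z-\frac\gamma2\quad(z\ge\gamma).$$

The data are built in $n$ stages. Stage $j$ is fixed after the method has chosen $\omega^j$; for the last stage, we put $\omega^n=0$. We will ensure that

$$x^j_j<\gamma,\qquad x^j_r=0\quad(r>j), \tag{5.2}$$

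and that all subgradients at $x^j$ vanish in the coordinates $r>j$. Then $\varphi_j$ depends only on $x_1,\dots,x_{j-1}$, and the output has $x_n=0$.

Later stages will change the data only by functions that vanish at $x^j$ together with their gradients. Such changes preserve the values, the subdifferentials, and, by convexity, the optimality of $x^j$. So all the replies are correct for the final problem. The normalization of the data is made at the end, by a factor known in advance.

*Proof of (i).* Put

$$\gamma=\frac1{2n},\qquad\alpha=\frac3{2m+2},\qquad\rho_j=\frac n{n+1}(1-\alpha)^j,\qquad\rho=\rho_n,\qquad\delta_j=\rho^{j-1}.$$

Let $\bar x_j=1-j\gamma$ and $P=\sum_j\delta_j\chi(\bar x_j)$. The problem has $f=G_0$ and $g_i=G_i-P$, where initially

$$G_i(x)=\sum_{j=1}^n\delta_j\chi(x_j),\qquad i=0,\dots,m .$$

We also maintain numbers $t_0,\dots,t_m$, initially equal to $1/R$. Their sum after stage $j$ will be $1-\rho_j$.

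At stage $j$, put $w=(1,\omega^j)/(1+\|\omega^j\|_1)$. Since $\sum_i(w_i-t_i)=\rho_{j-1}$, some index $i$ satisfies $w_i\le t_i+\rho_{j-1}/(m+1)$. Increase this $t_i$ by $\alpha\rho_{j-1}$, so that now $w_i<t_i$. Then add to $G_i$ the term

$$\frac{\delta_j}{t_i}\max\{0,\ x_{j-1}-x_j-\gamma\}, \tag{5.3}$$

with the current value of $t_i$.

Solve (5.1) with the current data. The coordinates $r>j$ enter only through $\chi(x_r)$, so they vanish at the solution. For $x_j\ge\gamma$, the left derivative of the objective in $x_j$ is at least a positive multiple of $1-w_i/t_i>0$. Hence (5.2) holds. The subgradients have the required form because $\chi'(0)=0$, and all later terms (5.3) vanish near $x^j$.

After the last stage, put $\bar w_i=t_i/(1-\rho)$. These numbers sum to one. The $t_i$ never decrease, so the coefficient of the $j$th maximum in $\sum_i\bar w_iG_i$ is at least

$$\frac{\delta_j}{1-\rho}\ge F_j+\rho^n,\qquad\text{where }\ F_j=\sum_{r=j}^n\delta_r .$$

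Put $d_j=\bar x_j-x_j$ and $d_0=0$. The argument of the maximum in (5.3) is $d_j-d_{j-1}$. Since $\bar x_j\ge\gamma$, we have $\chi(x_j)\ge\chi(\bar x_j)-d_j$. Summation by parts gives $\sum_j\delta_jd_j=\sum_jF_j(d_j-d_{j-1})$. Consequently,

$$\sum_{i=0}^m\bar w_i(G_i(x)-P)\ge\rho^n\sum_{j=1}^n\max\{0,d_j-d_{j-1}\}\ge\rho^n\max\{0,d_n\}. \tag{5.4}$$

All the $G_i$ equal $P$ at $\bar x$. Thus, (5.4) shows that $v=P$ and that the numbers $\bar\mu_i=t_i/t_0\in[1/R,R]$ form a multiplier. The output has $d_n=1/2$, so its error is at least $\rho^n/2$.

The data are bounded on $X$ by $n(R+1)\le R^2/2$. Also, $1-\alpha\ge e^{-3/m}$, whence $\rho^n\ge e^{-1}e^{-3n^2/m}$. Dividing the data by $R^2/2$ proves (i).

*Proof of (ii).* Put

$$T=\frac{\sqrt m}2\ge3,\qquad\gamma=\frac1T,\qquad\delta_j=(1-1/T)^j,\qquad S_j=\chi(1)\sum_{r=j+1}^n\delta_r\le T\delta_j .$$

Let $f=0$. Initially, all the constraints are *unused* and equal to $\sum_r\delta_r\chi(x_r)-S_0$.

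At stage $j$, at least $m/2$ constraints are unused. Let $W$ be the sum of their weights in $\omega^j$, and choose one of them with weight at most $2W/m$. Replace it by

$$\sum_{r\le j}\delta_r\chi(x_r)-S_0+T^2\delta_j\max\{0,\ \theta_jx_{j-1}-x_j-2\gamma\}, \tag{5.5}$$

where

$$\theta_j=1+2\gamma+\frac{S_j}{T^2\delta_j}\le1+\frac3T\le2 .$$

In the current subproblem, the coordinates $r>j$ can be set to zero. The coordinate $x_j$ enters through $W\delta_j\chi(x_j)$ and through a maximum whose coefficient is at most $W\delta_j/2$. Since $\chi'\ge1/2$ on $[\gamma/2,1]$, some solution satisfies (5.2); we return it. A later stage deletes terms $\delta_r\chi(x_r)$ with $r>j$ and adds a maximum that vanishes near $x^j$. So the requirements stated above hold.

All the constraints vanish at $x=\mathbf 1$. Hence the problem is feasible, $v=0$, and $0$ is a multiplier.

Let $x\in X$ and $\eta=\operatorname{err}(x)\ge0$. Put $p_0=0$, $p_j=\delta_j(1-x_j)\ge0$, and $E_j=\eta+p_1+\dots+p_j$. Function (5.5) is at most $\eta$ at $x$. We use $\chi(x_r)\ge\chi(1)-(1-x_r)$, bound the maximum from below by its second argument, and recall that $\delta_j\le\delta_{j-1}$. This gives

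$$p_j\le(1+3/T)\,p_{j-1}+E_j/T^2 .$$

Let $q=1+6/T$. We claim that $p_j\le\eta q^j/T$ and $E_j\le\eta q^j$. This is clear for $j=0$. If it holds for $j-1$, then

$$(1-T^{-2})p_j\le\frac{\eta q^{j-1}}T\Big(1+\frac4T\Big)\le(1-T^{-2})\frac{\eta q^j}T,\qquad E_j\le\eta q^{j-1}\Big(1+\frac qT\Big)\le\eta q^j .$$

The output has $p_n=\delta_n$. Therefore, $\eta\ge T\delta_nq^{-n}\ge Te^{-8n/T}$. The data are bounded on $X$ by $3T^2$, and dividing them by this number proves (ii). ∎

We end by comparing the bounds; below, $C$ is a sufficiently large absolute constant. For fixed $m$, part (i) shows that Theorem 2 is optimal up to the factor $\ln\ln(1/\varepsilon)$. For $k\ge Cm\ln(2m)$ and $R$ as in part (i), the exponent $k^2/m$ in Corollary 1 is optimal up to a constant factor. For $R=1$ and $C\sqrt m\ln m\le k\le m/2-1$, part (ii) shows that the exponent $k/\sqrt m$ given by Theorem 3 is optimal up to a constant factor.

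The hard problems in Theorem 4 are nonsmooth and their dimension grows with $k$, so they do not conflict with the quadratic rates of [1, 4]. The optimal joint dependence on $m$ and $\varepsilon$ for arbitrary multipliers is not determined here. Finally, the centers of gravity and centerpoints used in Sections 2 and 3 do not involve $n$, but they are costly to compute when $m$ is large. The method of Section 4 needs no such computation.

## REFERENCES

1. S. M. Robinson, "A Quadratically Convergent Algorithm for General Nonlinear Programming Problems," Math. Program. **3**, 145–156 (1972).
2. B. A. Murtagh and M. A. Saunders, "A Projected Lagrangian Algorithm and Its Implementation for Sparse Nonlinear Constraints," Math. Program. Study **16**, 84–117 (1982).
3. A. F. Izmailov and M. V. Solodov, "Inexact Josephy–Newton Framework for Generalized Equations and Its Applications to Local Analysis of Newtonian Methods for Constrained Optimization," Comput. Optim. Appl. **46**, 347–368 (2010).
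4. A. F. Izmailov and A. S. Kurennoy, "Multiplier Methods for Optimization Problems with Lipschitzian Derivatives," Comput. Math. Math. Phys. **52**, 1603–1611 (2012).
5. A. F. Izmailov and A. S. Kurennoy, "Abstract Newtonian Frameworks and Their Applications," SIAM J. Optim. **23**, 2369–2396 (2013).
6. M. P. Friedlander and M. A. Saunders, "A Globally Convergent Linearly Constrained Lagrangian Method for Nonlinear Optimization," SIAM J. Optim. **15**, 863–897 (2005).
7. D. Fernández and M. V. Solodov, "Local Convergence of Exact and Inexact Augmented Lagrangian Methods under the Second-Order Sufficient Optimality Condition," SIAM J. Optim. **22**, 384–407 (2012).
8. Y. Cui, D. Sun, and K.-C. Toh, "On the R-Superlinear Convergence of the KKT Residuals Generated by the Augmented Lagrangian Method for Convex Composite Conic Programming," Math. Program. **178**, 381–415 (2019).
9. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).
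10. J. E. Kelley, "The Cutting-Plane Method for Solving Convex Programs," J. Soc. Ind. Appl. Math. **8**, 703–712 (1960).
11. A. Yu. Levin, "On an Algorithm for the Minimization of Convex Functions," Soviet Math. Dokl. **6**, 286–290 (1965).
12. G. B. Dantzig and P. Wolfe, "Decomposition Principle for Linear Programs," Oper. Res. **8**, 101–111 (1960).
13. T. J. Van Roy, "Cross Decomposition for Mixed Integer Programming," Math. Program. **25**, 46–63 (1983).
14. Z. Zhang and G. Lan, "Solving Convex Smooth Function Constrained Optimization Is Almost as Easy as Unconstrained Optimization," arXiv:2210.05807.
15. B. Grünbaum, "Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes," Pacific J. Math. **10**, 1257–1261 (1960).
16. R. Rado, "A Theorem on General Measure," J. London Math. Soc. **21**, 291–300 (1946).
17. A. Basu and T. Oertel, "Centerpoints: A Link between Optimization and Convex Geometry," SIAM J. Optim. **27**, 866–889 (2017).
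18. J. Renegar, "A Polynomial-Time Algorithm, Based on Newton's Method, for Linear Programming," Math. Program. **40**, 59–93 (1988).
19. Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).
20. K. C. Kiwiel, "An Aggregate Subgradient Method for Nonsmooth Convex Minimization," Math. Program. **27**, 320–341 (1983).
21. Yu. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, 2004).
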